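# Self-Coverage: Sharp Wasserstein Guarantees for Fast On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation compresses a large flow-based policy into a few-step student, and FastOPD (Oh et al., 2026) does so with one teacher query per training sample. Its Wasserstein guarantee, however, rests on two hypotheses about the trained student: a bounded density ratio, and a bound of the rollout error by the training error. The first fails even for a perfect student on Gaussian data. In this work, we remove both hypotheses for students with controlled derivatives, by showing that a small loss forces the student's own jumps to cover the states that matter. For the exact teacher of any bounded action distribution, the unmodified objective $\mathcal L$ satisfies $W_2\le C\mathcal L^{\beta/(2\beta+1+\alpha)}$, where $\beta$ is the student's smoothness and the training times have density of order $t^{\alpha-1}$. This exponent is optimal and independent of dimension. We also determine the optimal exponent for regular, nondegenerate teachers with unbounded actions, and show that Lipschitz constant $2$ is the threshold above which a general teacher can admit an incorrect student with zero loss. Finally, a change to the training inputs that adds no network evaluations restores the full rate $W_2\le C\sqrt{\mathcal L}$ for exact teachers.

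## 1 Introduction

Large flow-based robot policies are expensive to run, which makes it attractive to distill them into small few-step models. On-policy distillation (OPD) trains the student on states that it generates itself, so that training and inference see the same inputs (Ross et al., 2011; Agarwal et al., 2024). FastOPD (Oh et al., 2026) gives up this exact match in return for speed. It queries the teacher after a single jump from noise, and it enforces self-consistency on noised demonstrations. In general, neither distribution is the one that a multi-step sampler visits.

The main theorem of Oh et al. bridges this gap by assumption. It gives $W_2(p_\theta,p_\phi)\le C\sqrt{\mathcal L}$ provided that two constants are finite: a density ratio $\kappa$ between the two training distributions, and a ratio $\kappa_{\rm roll}$ between rollout error and training error. Both depend on the student, and both enter $C$. The theorem therefore leaves open whether driving the loss to zero recovers the teacher.

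In this work, we answer this question through a mechanism that we call **self-coverage**. A short jump from noise is nearly the identity, so it covers a large ball, on which the teacher then pins down the student's velocity. Self-consistency makes a jump of twice the length approximately correct. A topological degree argument shows that this longer jump also covers a large ball, and the argument repeats.

Self-coverage bounds the sampling error by a power of the loss, with no hypothesis on the distributions that the student induces (Theorem 1). Matching lower bounds identify the best power (Theorem 3). For an exact teacher with bounded actions and the $\mathrm{Beta}(1.5,1)$ training times of Oh et al., the optimal rate is
$$W_2(p_\theta,p_\phi)\le C\,\mathcal L^{2\beta/(4\beta+5)}.$$
The exponent is $2/9$ for Lipschitz students and tends to $1/2$ as the smoothness $\beta$ grows. The lower bounds expose two obstacles to the exponent $1/2$, and removing them gives a variant of FastOPD that attains it (Theorem 2).

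In place of $\kappa$ and $\kappa_{\rm roll}$, we assume derivative bounds and a one-sided growth condition on the teacher. These do not follow from the hypotheses of Oh et al., but they can be imposed before training. Proposition 3 shows that neither the bound on the student nor the growth condition can be dropped.

## 2 Background

**Flow-based Models.** Let $Z\sim\mathcal N(0,I_d)$, let $x_0$ be an independent demonstration, and let $q_s$ be the density of $(1-s)x_0+sZ$. A teacher velocity $v_\phi$ transports noise at time $1$ to actions at time $0$. Its *denoiser* is $D(x,t)=x-t\,v_\phi(x,t)$. We call the teacher *exact* if it is the flow-matching velocity of some action distribution (Lipman et al., 2023), which need not be the law of $x_0$. In that case $D$ is the posterior mean of the action, and $\nabla_xD$ is $(1-t)/t^2$ times its posterior covariance.

**Flow Map Models.** A student is a map $f_\theta(x,s,t)=x-(s-t)u_\theta(x,s,t)$, with times in $\Delta=\{(s,t):0\le t\le s\le1\}$ and velocity $v_\theta(x,t)=u_\theta(x,t,t)$. Adapting shortcut models (Frans et al., 2025), Oh et al. build a target from two Euler steps:
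$$S[v](x,s,t)=\tfrac12\Big[v(x,s)+v\big(x-\tfrac{s-t}2v(x,s),\tfrac{s+t}2\big)\Big].$$
The teacher's map $f_\phi$ uses $u_\phi=S[v_\phi]$. Running the two maps from $Z$ on a schedule $1=t_0>\dots>t_K=0$ gives the laws $p_\theta$ and $p_\phi$.

**On-policy Distillation.** Write the jumps from noise and the two training residuals as
$$F_\tau=f_\theta(\cdot,1,\tau),\qquad J_\tau=f_\phi(\cdot,1,\tau),\qquad e=v_\theta-v_\phi,\qquad g=u_\theta-S[v_\theta].$$
For a weight $\lambda>0$, the FastOPD objective is
$$\mathcal L=\mathbb E\big|g((1-s)x_0+sZ,s,t)\big|^2+\lambda\,\mathbb E\big|e(F_\tau(Z),\tau)\big|^2. \tag{1}$$
Here $\tau\sim p$, and $s>t$ are two independent draws from $p$, sorted. We assume that $p(t)/t^{\alpha-1}$ lies between two positive constants for some $\alpha\ge1$. The Beta and shifted-uniform laws of Oh et al. have $\alpha=3/2$ and $\alpha=1$, respectively. Stop-gradients do not change the value of (1), and we fix the conditioning context throughout.

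**Error Bounds.** Benton et al. (2024) bound Wasserstein error by velocity error under the true marginals. Boffi et al. (2024, 2025) obtain such bounds for Lagrangian and Eulerian flow-map losses. FlowMap-OPD (Li et al., 2026) supervises full student rollouts and bounds the map error by velocity and consistency errors. Wang et al. (2026) give an end-to-end analysis of MeanFlow. They observe that a residual averaged over destination times can miss the error at one destination, and so they fix the destination. None of these works treats the single-jump objective (1).

On the negative side, Zhou (2026) uses perturbations in remote tails to separate score error from Wasserstein error, and shows that projecting the denoiser restores stability. One of our lower bounds also perturbs the tails, but within a class with uniform derivative bounds. Kalavasis et al. (2024) transfer errors without bounded density ratios for polynomials and a fixed pair of distributions. In our setting, the model being evaluated chooses its own training distribution.

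## 3 Self-Coverage of the FastOPD Objective

**Overview.** Our goal is a bound that holds uniformly over a class of students. Fix an integer $\beta\ge1$ and a number $\delta>0$ with $t_{K-1}\ge4\delta$. Call a function of space and time *$M$-regular* if:

- it is $M$-Lipschitz in $x$;
- its derivatives of order less than $\beta$, in all variables, are locally Lipschitz;
- its derivatives of orders $0,\dots,\beta$ are bounded almost everywhere by $M(1+|x|)^M$.

The case $\beta=1$ includes ReLU networks with bounded weights. The student class $\mathcal U_M$ consists of all measurable $u_\theta$ that are $M$-regular on $\{s\ge\delta\}$. The teacher is assumed to be $L$-Lipschitz in $x$ and $R$-regular on $\{t\ge\delta/2\}$, so it may be singular at time $0$. The demonstration law is arbitrary, and we take $R$ large enough that $\mathbb P(|x_0|\le R)\ge1/2$.

We consider three conditions on the teacher.

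- **(A) No collapse:** $\langle v_\phi(x,t),x\rangle\le2|x|^2+2R|x|$ for $t\in[1/2,1]$.
- **(B) Bounded denoiser:** $|D(x,t)|\le R$.
- **(C) Monotone denoiser:** $\langle D(x,t)-D(y,t),x-y\rangle\ge0$ and $|D(x,1)|\le R$.

Condition (A) holds whenever $L\le2$ or $|v_\phi|\le 2R$. It also follows from either (B) or (C), since each gives $\langle v_\phi(x,t),x\rangle\le|x|^2/t+2R|x|$ on $[1/2,1]$. Condition (B) holds when predicted actions are clipped, and (C) holds for exact teachers.

The exact teacher of a bounded action distribution satisfies all three conditions. It is also regular for every $\beta$. Indeed, on $\{t\ge\delta/2\}$ the derivatives of $D$ are polynomials in $x$ and in bounded posterior moments, with bounded coefficients.

**Self-coverage Property.** Let $B_r$ be the closed ball of radius $r$ about the origin. Set $\ell(\tau)=\tau^2$ and $\omega=L+3$ when using (A), and $\ell(\tau)=\tau$ and $\omega=0$ when using (B) or (C). The following proposition takes the place of the density-ratio hypothesis.

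**Proposition 1 (Self-coverage).** *Assume (A), (B) or (C). There are $c,C>0$ such that the following holds for all $u_\theta\in\mathcal U_M$, $r\ge1$ and $\tau\in[\delta,1]$. If $\mathcal L\le e^{-(r+1)^2/2}$, then*
$$|F_\tau-J_\tau|\le C\ \text{ on }B_{e^{-\omega}r},\qquad F_\tau(B_r)\supseteq\{y:|y|\le\ell(\tau)e^{-\omega}r-C\}.$$
*Moreover, on $F_\tau(B_r)$ the law of $F_\tau(Z)$ dominates $c\,e^{-r^2/2}$ times Lebesgue measure.*

Neither jump has to be injective. Under (B) or (C), all the doublings together cost only an additive constant in the radius, which is what allows sharp exponents.

**Transfer to the Rollout.** Let $\tau_{2k}=t_k$ and $\tau_{2k+1}=(t_k+t_{k+1})/2$. Let $Y_j(z)$ be the teacher's Euler iterates on this grid, starting from $Y_0(z)=z$, so that $Y_{2K}(Z)\sim p_\phi$. Under (C), each $J_\tau$ with $\tau\ge\delta$ is a bi-Lipschitz bijection, and we define the *tail exponent* $\gamma_\phi\in(0,1]$ by
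$$\frac1{\gamma_\phi}=\limsup_{|z|\to\infty}\frac1{|z|^2}\max\Big\{\max_{0\le j<2K}\big|J_{\tau_j}^{-1}(Y_j(z))\big|^2,\ \max_{0\le k<K}2\log\frac1{q_{t_k}(Y_{2k}(z))}\Big\}. \tag{2}$$
On a logarithmic scale, it compares how rare a state is at inference with how rare it is in training. It does not involve the student. We also define the *smoothness exponent*
$$\vartheta_n=\frac{2\beta}{2\beta+n+1+\alpha},$$
and take $(\gamma,n)$ from any row of Table 1 that applies.

**Table 1:** Parameters of the upper bound.

| Teacher | $\gamma$ | $n$ |
|---|---|---|
| (A) | $\delta^4e^{-4L-6}$ | $d$ |
| (B) | $1$ | $d$ |
| (B) and (C) | $1$ | $0$ |
| (C) | $\gamma_\phi$ | $0$ |

**Proposition 2.** *If $0<\xi\le\vartheta_n$ and $\xi<\gamma$, there is $C$ such that, for all $u_\theta\in\mathcal U_M$,*
$$\sum_{k<K}(t_k-t_{k+1})\,\mathbb E\big|(u_\theta-u_\phi)(Y_{2k}(Z),t_k,t_{k+1})\big|^2\le C\mathcal L^\xi .$$

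This takes the place of the hypothesis on $\kappa_{\rm roll}$ and yields our main result.

**Theorem 1.** *Take $(\gamma,n)$ from an applicable row of Table 1, and let $0<\xi\le\vartheta_n$ with $\xi<\gamma$. Then, for every $u_\theta\in\mathcal U_M$,*
$$W_2^2(p_\theta,p_\phi)\le C\,\mathcal L^{\xi}. \tag{3}$$
*In the first three rows, $C$ depends only on $d,\beta,\delta,L,R,M,\lambda,p,\xi$. In the last row, it may also depend on the teacher, the demonstration law and the schedule.*

Thus $\mathcal L\to0$ implies $W_2\to0$, uniformly over $\mathcal U_M$, for every teacher satisfying (A). Under (B), if the teacher and the student class are regular for every $\beta$, then $W_2\le C_\epsilon\mathcal L^{1/2-\epsilon}$ for every $\epsilon>0$. When $C$ is uniform over contexts, Jensen's inequality gives (3) with both $W_2^2$ and $\mathcal L$ averaged over the context.

**Recovering the Square-root Rate.** The exponent is limited by two features of training: it never hits the schedule exactly, and its tails can be too light. Algorithm 1 corrects both with the same number of network evaluations as FastOPD. Li et al. (2026) also mix grid times with continuous times in training. Inference is unchanged and starts from $Z$.

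> **Algorithm 1:** One sample of the tempered objective $\mathcal L_T$, for $T>1$.
> 1. With probability $1/2$, draw $\tau$ and $(s,t)$ as in (1).
> 2. Otherwise, draw $k$ with probability $t_k-t_{k+1}$, set $(s,t)=(t_k,t_{k+1})$, and draw $\tau$ uniformly from $\{\tau_{2k},\tau_{2k+1}\}$.
> 3. Return $|g((1-s)x_0+sTZ,s,t)|^2+\lambda|e(F_\tau(TZ),\tau)|^2$.

**Theorem 2.** *Let $\beta=1$ and assume (C). Let $T>1$ if (B) also holds, and $T>\delta^{-2}e^{2L+3}$ otherwise. Then, for every $u_\theta\in\mathcal U_M$,*
$$W_2(p_\theta,p_\phi)\le C\sqrt{\mathcal L_T},$$
*where $C$ depends only on $d,\delta,L,R,M,\lambda,p,T$.*

## 4 Optimality

We now return to the original objective (1). All proofs are in Appendix A.

### 4.1 Matching Lower Bounds

Call $\xi$ *admissible* if (3) holds on $\mathcal U_M$ for some finite $C$.

**Theorem 3.** *Let $M$ be sufficiently large in terms of the teacher and $\beta$.*

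1. *For every teacher and schedule, no $\xi>\vartheta_0$ is admissible.*
2. *For every schedule with $K\ge2$, there is a teacher satisfying (B) for which no $\xi>\vartheta_d$ is admissible.*
3. *If (C) holds and $D(\cdot,\tau_{2K-1})$ is strongly monotone, no $\xi>\gamma_\phi$ is admissible.*

Hence $\vartheta_0$ is the best exponent for each exact teacher with bounded actions. For $K\ge2$, the best exponent over all teachers satisfying (B) is $\vartheta_d$. For each teacher as in part 3, the supremum of the admissible exponents is $\min\{\vartheta_0,\gamma_\phi\}$.

### 4.2 A Gaussian Teacher

Let $x_0\sim\mathcal N(0,I_d)$, and take the uniform schedule with $K=2$. The exact teacher is
$$v_\phi(x,t)=\frac{2t-1}{t^2+(1-t)^2}\,x,\qquad D(x,t)=\frac{1-t}{t^2+(1-t)^2}\,x .$$
The rollout and jump maps are the following multiples of the identity.

| $\tau_j$ | $1$ | $3/4$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
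| Rollout $Y_j$ | $1$ | $3/4$ | $3/5$ | $3/5$ |
| Jump $J_{\tau_j}$ | $1$ | $77/100$ | $3/5$ | $35/68$ |

Near time $1/2$, the perfect student's jump has variance near $9/25$, whereas the noised demonstrations have variance near $1/2$. Therefore $\kappa=\infty$, and the theorem of Oh et al. does not apply even to $u_\theta=u_\phi$. Theorems 1 and 3 do apply, with $\gamma_\phi=(175/204)^2$. For all sufficiently large $\beta$, the critical exponent for $W_2$ is $\gamma_\phi/2\approx0.368$.

### 4.3 Ablation of the Hypotheses

**Proposition 3.**

1. *(Teacher.) For every $L>2$, there are a smooth, regular, $L$-Lipschitz teacher on $\mathbb R$, a schedule and a regular student with $\mathcal L=0$ and $W_2(p_\theta,p_\phi)>0$.*
2. *(Student.) For every teacher and schedule, there are students in $\bigcup_M\mathcal U_M$ with $\mathcal L\to0$ and $W_2(p_\theta,p_\phi)=t_{K-1}$.*
3. *(Dimension.) In the setting of Section 4.2, there are $M,c>0$ independent of $d$ such that, for all large $d$, some student in $\mathcal U_M$ has $\mathcal L\le\lambda e^{-cd}$ and $W_2(p_\theta,p_\phi)\ge1/5$.*

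The coefficient $2$ of $|x|^2$ in (A) is thus optimal, and a uniform bound on the student is needed. In the worst case, the constant in (3) must grow at least exponentially with $d$.

## 5 Conclusion

We showed that, for regular students and non-collapsing teachers, the FastOPD objective generates the coverage that its analysis requires. This gives Wasserstein bounds without density-ratio or rollout hypotheses, optimal exponents for bounded and for nondegenerate monotone denoisers, and the square-root rate after a small change to training. The results concern the population loss. They do not address optimization or finite samples, and we have not tested Algorithm 1 empirically.

## A Proofs

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line. They never depend on the student, on a radius $r$, or on a scale $h$.

We prove the upper bounds for both objectives together. The training noise is $TZ$, with $T=1$ for (1), and $q_s$ denotes the density of $(1-s)x_0+sTZ$. Put $G(r)=e^{-r^2/(2T^2)}$. Let $\nu$ be the law of $\tau$, or of $(s,t)$, in (1). The time law of either objective dominates $\nu/2$. Restricting to the event $|x_0|\le R$ gives
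$$q_s(y)\ge c\,G\Big(\frac{|y|+(1-s)R}{s}\Big). \tag{4}$$

By the chain rule, $e$ is $C$-regular for $t\ge\delta$, and $g$ is $C$-regular for $s\ge2\delta$. In particular, both grow at most linearly in $x$. For $s\ge 2\delta$, let $m=(s+t)/2$ and $\bar x=x-(s-m)v_\phi(x,s)$. The student's midpoint differs from $\bar x$ by $(s-m)|e(x,s)|$ in norm, and $v_\theta$ is $M$-Lipschitz. Hence
$$|(u_\theta-u_\phi)(x,s,t)|\le|g(x,s,t)|+\big(\tfrac12+\tfrac M4\big)|e(x,s)|+\tfrac12|e(\bar x,m)|. \tag{5}$$
This is the decomposition of Oh et al., evaluated at the teacher's midpoint.

A teacher Euler step from $s$ to $t$ is the map $x\mapsto\frac tsx+(1-\frac ts)D(x,s)$. Induction gives
$$|Y_j(z)|\le e^L(|z|+R)\ \text{ always},\qquad |Y_j(z)|\le\tau_j|z|+R\ \text{ under (B)}. \tag{6}$$
Under (C), a step with $t>0$ is Lipschitz and $(t/s)$-strongly monotone, so it is a bi-Lipschitz bijection. Composing steps gives
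$$|J_\tau(z)-J_\tau(z')|\ge\tau|z-z'|,\qquad|Y_j(z)-Y_j(z')|\ge\tau_j|z-z'|. \tag{7}$$
By (4), (6) and (7), the right side of (2) is finite. The term $j=0$ shows that it is at least $1$.

A *cell of size $h\le1/2$* is a translate of $h(B_1\times[0,1])$ or of $h(B_1\times\Delta)$. The *standard cell* at a point has as its spatial part the ball of radius $h$ about that point. Its time part is $(1-h)\tau+h[0,1]$ or $(1-h)(s,t)+h\Delta$. It contains the point, and each time coordinate in it is within $h$ of the original value and at least half of that value.

The first lemma is a standard local interpolation inequality of Gagliardo–Nirenberg type.

**Lemma 1.** *Let $\mathcal E\in\{e,g\}$. Let $Q$ be a cell of size $h$ in the domain where $\mathcal E$ is regular, with spatial part in $B_r$. Then*
$$\sup_Q|\mathcal E|^2\le Ch^{-d-1-\alpha}\int_Q|\mathcal E|^2\,dx\,d\nu+Ch^{2\beta}(1+r)^C .$$

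*Proof.* Rescale $Q$ to unit size, and let $t'$ be the last rescaled time coordinate. Let $\pi$ be the probability measure on $Q$ with density proportional to $(t')^{\alpha-1}$. We have $t\ge ht'$, and also $s\ge2\delta$ when there are two times. Therefore $dx\,d\nu\ge ch^{d+1+\alpha}d\pi$ on $Q$.

Since $Q$ is convex, a Taylor polynomial $P$ of degree $\beta-1$ satisfies $\sup_Q|\mathcal E-P|\le Ch^\beta(1+r)^C$. Equivalence of norms for polynomials on the unit cell gives $\sup_Q|P|\le C\|P\|_{L^2(\pi)}$. The triangle inequality completes the proof. ∎

**Lemma 2.** *For every Borel set $A\subseteq F_\tau(B_r)$, we have $\mathbb P(F_\tau(TZ)\in A)\ge c\,G(r)\operatorname{vol}(A)$.*

*Proof.* The $(1+M)$-Lipschitz map $F_\tau$ sends $B_r\cap F_\tau^{-1}(A)$ onto $A$. That set therefore has volume at least $(1+M)^{-d}\operatorname{vol}(A)$, and on it the density of $TZ$ is at least $cG(r)$. ∎

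We use the following property of the Brouwer degree (Deimling, 1985, Chapter 1). Suppose a continuous map on $B_\varrho$ is homotopic to $z\mapsto bz$, with $b>0$, through maps that omit $y$ on the boundary sphere. If $|y|<b\varrho$, then $y$ lies in its image.

**Lemma 3.** *Let $\tau\in[\delta,1]$. If $|F_\tau-J_\tau|\le A$ on $B_\varrho$, then $F_\tau(B_\varrho)$ contains every $y$ with $|y|<\ell(\tau)\varrho-2R-A$.*

*Proof.* Put $\eta=(1-\tau)/2$ and $m=1-\eta$. Let $a(t)=2$ when using (A), and $a(t)=1/t$ when using (B) or (C). In both cases,
$$(1-\eta a(1))(1-\eta a(m))=\ell(\tau),$$
and both factors lie in $(0,1]$.

For $\mu\in[0,1]$, the field $v^\mu=(1-\mu)v_\phi+\mu a(t)x$ satisfies $\langle v^\mu,x\rangle\le a(t)|x|^2+2R|x|$ on $[1/2,1]$. Taking the inner product with $x$ gives
$$|x-\eta v^\mu(x,t)|\ge(1-\eta a(t))|x|-2\eta R,\qquad t\in\{1,m\}.$$
On the sphere of radius $\varrho$, the composition of these two steps therefore has norm at least $\ell(\tau)\varrho-2R$. As $\mu$ varies, this composition joins $J_\tau$ to $z\mapsto\ell(\tau)z$. On the same sphere, the straight homotopy from $F_\tau$ to $J_\tau$ has norm at least $\ell(\tau)\varrho-2R-A$. Both homotopies omit $y$ there. ∎

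**Lemma 4.** *Let $T=1$. For $s$ in a fixed compact subset of $(0,1)$, we have $|\nabla_{y,s}\log q_s(y)|\le C(1+|y|)^2$.*

*Proof.* Let $V=(y-(1-s)x_0)/s$, so that $q_s(y)=(2\pi s^2)^{-d/2}\,\mathbb Ee^{-|V|^2/2}$. We have
$$\nabla_yV=I/s,\qquad \partial_sV=\frac{y-V}{s(1-s)}.$$
Let $\mathbb E'$ denote expectation under the law reweighted by $e^{-|V|^2/2}$. Differentiating under the expectation bounds the gradient by $C(1+|y|^2+\mathbb E'|V|^2)$. By Jensen's inequality and (4),
$$\tfrac12\mathbb E'|V|^2\le\log\mathbb E'e^{|V|^2/2}=-\log\mathbb Ee^{-|V|^2/2}\le C(1+|y|)^2 .\qquad∎$$

### A.2 Upper Bounds

**Proof of Proposition 1.** We prove the statement for either objective, denoted by $\mathcal L$, with hypothesis $\mathcal L\le G(r+1)$ and lower density $cG(r)$.

The hypothesis gives $\mathcal L/G(r)\le e^{-r/T^2}$. Take $h=\frac12r^{-P}$, where $P\ge2$ is a large constant. Both terms in Lemma 1 are then bounded uniformly in $r\ge1$ whenever the cell is covered by training. More precisely:

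$(*)$ If a residual's training law dominates $cG(r)\,dx\,d\nu$ on a cell of size $h$ with spatial part in $B_{r+1}$, then the residual has norm at most $C$ on that cell.

For $0\le\sigma\le1-\delta$, define the nondecreasing function
$$\Phi(\sigma)=\sup\big\{|F_\tau(z)-J_\tau(z)|:\ 1-\sigma\le\tau\le1,\ |z|\le e^{-\omega(1-\tau)}r\big\}.$$
Linear growth gives $|F_\tau-J_\tau|\le C(1-\tau)r$ on $B_r$. Hence $\Phi$ is finite, and the times with $1-\tau\le1/r$ contribute at most $C$. Now fix $\tau\ge\delta$ with $1-\tau>1/r$. Put $\eta=(1-\tau)/2\ge h$ and $m=1-\eta$.

*Step 1: the velocity residual at times $1$ and $m$.* Let $b(t)=\ell(t)e^{-\omega(1-t)}r$. For $t_*\in\{m,1\}$, choose an interval $I\subseteq[m,1]$ of length $h$ containing $t_*$. On $I$ we have $|b(t)-b(t_*)|\le Chr\le C$. Apply Lemma 3 with $\varrho=e^{-\omega(1-t)}r$ and $A=\Phi(\eta)$. For all $t\in I$, it shows that $F_t(B_r)$ contains $\{|y|\le b'\}$, where
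$$b'=b(t_*)-C-\Phi(\eta).$$

If $b'\ge1$, every point of $B_{b'}$ lies in a ball of radius $h$ contained in $B_{b'}$. Lemma 2 and $(*)$ then give $|e(\cdot,t_*)|\le C$ on $B_{b'}$. If $b'<1$, we use only $|e(0,t_*)|\le C$. In either case, since $e$ is $(L+M)$-Lipschitz in space,
$$|e(y,t_*)|\le C(1+\Phi(\eta))\qquad\text{for }|y|\le b(t_*)+R. \tag{8}$$

*Step 2: the consistency residual.* Let $|z|\le r$. On the standard cell at $(z,1,\tau)$, we have $s\ge1-h$ and $|y|\le r+h$. Hence $(|y|+(1-s)R)/s\le r+C/r$, and (4) gives $q_s(y)\ge cG(r)$. By $(*)$, we obtain $|g(z,1,\tau)|\le C$.

*Step 3: doubling.* The teacher's midpoint $\bar x=z-\eta v_\phi(z,1)$ satisfies
$$|\bar x|\le e^{\omega\eta}\ell(m)|z|+R.$$
Under (B) or (C), this holds because $\bar x=mz+\eta D(z,1)$. Under (A), it follows from $|\bar x|\le e^{L\eta}|z|+R$ and from $m^{-2}\le e^{3\eta}$ for $\eta\le1/2$.

For $|z|\le e^{-2\omega\eta}r$, we therefore have $|\bar x|\le b(m)+R$ and $|z|\le b(1)$. Combining (5), (8) and Step 2 gives
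$$|F_\tau(z)-J_\tau(z)|\le C(1-\tau)(1+\Phi(\eta)).$$
Together with the bound for short jumps, this yields a constant $C_0\ge1$ such that
$$\Phi(\sigma)\le C_0+C_0\,\sigma\,\Phi(\sigma/2).$$

If $\sigma\le1/(2C_0)$, finiteness and monotonicity imply $\Phi(\sigma)\le2C_0$. At most $\lceil\log_2(2C_0)\rceil$ further applications give $\Phi(1-\delta)\le C$. This proves the first assertion. The other two follow from Lemmas 3 and 2. ∎

**Proof of Proposition 2.** By (5), it suffices to bound $\mathbb EH(Z)$, where
$$H(z)=\sum_{k<K}(t_k-t_{k+1})\Big[|g(Y_{2k}(z),t_k,t_{k+1})|^2+\sum_{j\in\{2k,2k+1\}}|e(Y_j(z),\tau_j)|^2\Big].$$
In the first three rows of Table 1, put $\Gamma=\gamma^{-1/2}$. In the last row, choose $\Gamma>0$ with $1/\gamma_\phi<\Gamma^2<1/\xi$. In all cases, $\Gamma\ge1$ and $\xi\Gamma^2<1$.

We may assume that $\mathcal L$ is finite. Fix $\varepsilon>\mathcal L$. For integers $i\ge1$ and a large constant $C_1$, define
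$$A_i=\{z:i-1\le|z|<i\},\qquad r_i=\Gamma i+C_1,\qquad\varepsilon_i=\varepsilon/G(r_i+1).$$

*Step 1: coverage of each shell.* Suppose that $\varepsilon_i\le1$, $z\in A_i$ and $h\le\frac12i^{-P}$, where $P\ge2$ is a large constant. Consider the standard cell of size $h$ at any argument of $e$ or $g$ in $H(z)$. It lies in the domain of regularity, because $\tau_j\ge2\delta$ and $t_k\ge4\delta$. We claim that
$$y\in F_\tau(B_{r_i})\ \text{ for }(y,\tau)\text{ in an }e\text{-cell},\qquad q_s(y)\ge cG(r_i)\ \text{ for }(y,s,t)\text{ in a }g\text{-cell}. \tag{9}$$
Proposition 1 applies with $r=r_i$, and its constants do not depend on $C_1$.

In the first row, (6) gives $|y|\le e^Li+C$. Moreover, $\ell(\tau)e^{-\omega}\Gamma\ge e^L$ and $s\Gamma\ge e^L$. For large $C_1$, Proposition 1 and (4) give (9).

In the second and third rows, $\Gamma=1$. Since $hi\le1$, (6) gives $|y|\le\tau i+C$ on an $e$-cell and $|y|\le si+C$ on a $g$-cell. Proposition 1 and (4) again give (9).

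In the last row, which we use only with $T=1$, consider first the $e$-cell at $(Y_j(z),\tau_j)$. By (2), the point $\zeta=J_{\tau_j}^{-1}(Y_j(z))$ satisfies $|\zeta|\le\Gamma i+C$. Regularity in time gives $|J_\tau(\zeta)-y|\le Chi^C\le C$. By (7), it follows that $|J_\tau^{-1}(y)|\le\Gamma i+C$. Proposition 1 and (7) also give $|x-J_\tau^{-1}(F_\tau(x))|\le C$ on $B_{r_i}$. For large $C_1$, the continuous map
$$x\mapsto J_\tau^{-1}(y)+x-J_\tau^{-1}(F_\tau(x))$$
therefore sends $B_{r_i}$ into itself. Brouwer's theorem provides a fixed point, and this point satisfies $F_\tau(x)=y$.

For a $g$-cell with $k\ge1$, (2) gives $q_{t_k}(Y_{2k}(z))\ge cG(\Gamma i)$. By Lemma 4, $\log q$ varies by at most $Chi^2\le C$ over the cell. For $k=0$, we use (4) with $s\ge1-h$ and $|y|\le i+1$. This proves (9).

*Step 2: integration over a shell.* Continue to assume $\varepsilon_i\le1$. Consider one term of $H$, with residual $\mathcal E$ and rollout map $Y$, and let $\mu$ be the training law of $\mathcal E$. We suppress its fixed time arguments on the left below. Lemmas 1 and 2 and (9) give
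$$|\mathcal E(Y(z))|^2\le\frac{Ch^{-d-1-\alpha}}{G(r_i)}\int\mathbf 1\{|y-Y(z)|\le h\}\,|\mathcal E|^2\,d\mu+Ch^{2\beta}i^C .$$

For each $y$, the set $\{z\in A_i:|Y(z)-y|\le h\}$ has volume at most $Ci^dh^{d-n}$. This is immediate for $n=d$, and it follows from (7) for $n=0$. Since $\int|\mathcal E|^2d\mu\le C\varepsilon$ and the step sizes sum to one, Fubini's theorem gives
$$\int_{A_i}H\,dz\le Ci^C\big(h^{-n-1-\alpha}\varepsilon_i+h^{2\beta}\big).$$
Choosing $h=\frac12i^{-P}\varepsilon_i^{1/(2\beta+n+1+\alpha)}$ bounds the right side by $Ci^C\varepsilon_i^{\vartheta_n}$. As $\xi\le\vartheta_n$, we obtain
$$\int_{A_i}H\,dz\le Ci^C\varepsilon_i^{\xi}. \tag{10}$$
If $\varepsilon_i>1$, then (10) holds as well, because $H(z)\le C(1+|z|)^2$.

*Step 3: summation.* With $T=1$, (10) gives
$$\mathbb EH(Z)\le C\varepsilon^\xi\sum_{i\ge1}i^C\exp\Big(-\frac{(i-1)^2}2+\frac{\xi(\Gamma i+C_1+1)^2}2\Big).$$
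The series converges because $\xi\Gamma^2<1$. Letting $\varepsilon\downarrow\mathcal L$ completes the proof. ∎

**Proof of Theorem 1.** Let $X_k$ be the student's iterates from $X_0=Z$, and write $Y_j=Y_j(Z)$. The student's Lipschitz bound gives
$$|X_{k+1}-Y_{2k+2}|\le\big(1+M(t_k-t_{k+1})\big)|X_k-Y_{2k}|+(t_k-t_{k+1})\big|(u_\theta-u_\phi)(Y_{2k},t_k,t_{k+1})\big|.$$
Unrolling this recursion and applying Jensen's inequality, we obtain
$$W_2^2(p_\theta,p_\phi)\le e^{2M}\sum_{k<K}(t_k-t_{k+1})\,\mathbb E\big|(u_\theta-u_\phi)(Y_{2k},t_k,t_{k+1})\big|^2. \tag{11}$$
Proposition 2 now gives (3). ∎

**Proof of Theorem 2.** We use the notation of Proposition 2, with $\varepsilon>\mathcal L_T$. Take $\Gamma=1$ if (B) holds. Otherwise take $\Gamma=\delta^{-2}e^{2L+3}$, from the first row, which applies because (C) implies (A). In both cases $\Gamma<T$, and the proof of (9) for these rows holds for every $T$.

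Suppose $\varepsilon_i\le1$. By (9) and Lemma 2, the law of the training state at each scheduled time dominates $cG(r_i)$ times Lebesgue measure on the corresponding set $Y(A_i)$. By (7), each term of $H$ therefore satisfies
$$\int_{A_i}|\mathcal E(Y(z))|^2\,dz\le\delta^{-d}\int_{Y(A_i)}|\mathcal E(y)|^2\,dy\le\frac C{G(r_i)}\,\mathbb E_{\rm train}\big[|\mathcal E|^2\mid\text{the scheduled times}\big].$$

Algorithm 1 selects these times with probability at least $(t_k-t_{k+1})/4$. Summing over the terms of $H$ gives $\int_{A_i}H\,dz\le C\varepsilon_i$. Thus (10) holds with $\xi=1$, and it also holds when $\varepsilon_i>1$, as before. Consequently,
$$\mathbb EH(Z)\le C\varepsilon\sum_{i\ge1}i^C\exp\Big(-\frac{(i-1)^2}2+\frac{(\Gamma i+C_1+1)^2}{2T^2}\Big)\le C\varepsilon .$$
We conclude by (5) and (11), letting $\varepsilon\downarrow\mathcal L_T$. ∎

### A.3 Lower Bounds

From now on, $T=1$. Fix a unit vector $w$ and a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Write $\chi_h(x)=\chi(|x|/h)$ for scalar or vector $x$.

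A product of at most three translates of $\chi_h$, multiplied by $h^\beta$, has derivatives of orders at most $\beta$ bounded uniformly in $h\le1$ and in the translations. All students in the next proof therefore lie in a single class $\mathcal U_M$. We also use the fact that $W_2$ is at least the distance between the means.

**Proof of Theorem 3.** *Part 1.* For small $h$, take
$$u_\theta=u_\phi+h^\beta\chi_h(s-t_{K-1})\,\chi_h(t)\,w. \tag{12}$$
The perturbation vanishes on the diagonal, so $e=0$ and $g$ equals the perturbation. Its time support has $\nu$-mass at most $Ch^{1+\alpha}$, and hence $\mathcal L\le Ch^{2\beta+1+\alpha}$. Only the last sampling step changes, and it changes by a translation. Thus $W_2=t_{K-1}h^\beta$. Letting $h\to0$ rules out every $\xi>\vartheta_0$.

*Part 2.* Take the teacher with denoiser $D(x,t)=-\frac{\tau_1}{1-\tau_1}\chi(|x|)\,x$. It is regular and satisfies (B). Since $Y_1(z)=0$ for $|z|\le1/2$, the law of $Y_{2K-2}(Z)$ has an atom at some point $y$. Multiply the perturbation in (12) by $\chi_h(x-y)$. As $q_s\le C$ for $s\ge\delta$, we now have $\mathcal L\le Ch^{2\beta+d+1+\alpha}$. The output mean still moves by at least $ch^\beta$, which rules out every $\xi>\vartheta_d$.

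*Part 3.* By Part 1, we may assume $\gamma_\phi<1$. Choose a sequence of points $z$, with $|z|\to\infty$, along which one fixed term of (2) attains the limit superior. The index of this term is nonzero, since the terms of index zero have limit $1$. Put $h=|z|^{-P}$ for a large constant $P$, and put $N=|z|^2/2$. We construct students with
$$\mathcal L\le e^{-(1/\gamma_\phi+o(1))N},\qquad W_2^2(p_\theta,p_\phi)\ge e^{-(1+o(1))N}. \tag{13}$$
These bounds rule out every $\xi>\gamma_\phi$. Let $j$ be the index of the rollout state in the chosen term. Put $y=Y_j(z)$ and $b(x)=h^\beta\chi_h(x-y)$.

Suppose first that the term is $2\log(1/q_{t_k}(y))$, so that $j=2k$. Take
$$u_\theta=u_\phi+b(x)\chi_h(s-t_k)\chi_h(t-t_{k+1})\,w.$$
Then $e=0$. Lemma 4 gives $\mathcal L\le Cq_{t_k}(y)$, which is the first bound in (13).

Suppose instead that the term is $|\zeta|^2$, where $\zeta=J_{\tau_j}^{-1}(y)$. Take
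$$u_\theta=S\big[v_\phi+b(x)\chi_h(t-\tau_j)\,w\big].$$
Then $g=0$, and $|F_\tau-J_\tau|\le C$ everywhere. The residual $e(F_\tau(Z),\tau)$ has norm at most $1$, and it vanishes unless $|\tau-\tau_j|\le h$ and $|F_\tau(Z)-y|\le h$. On that event, (7) gives
$$\delta|Z-\zeta|\le|J_\tau(Z)-F_\tau(Z)|+|F_\tau(Z)-y|+|J_{\tau_j}(\zeta)-J_\tau(\zeta)|\le C.$$
Hence $\mathcal L\le\lambda\,\mathbb P(|Z-\zeta|\le C)$, which is again the first bound in (13).

It remains to bound $W_2$ from below. Put $j'=j+2$ in the first case and $j'=j+1$ in the second, and let $\eta=\tau_j-\tau_{j'}$. In the second case, the student's sampler is the Euler scheme for $v_\theta$ on the grid $(\tau_i)$. For small $h$, in both cases, the teacher and student states at time $\tau_{j'}$ are
$$U=Y_{j'}(Z),\qquad U'=U-\eta\,b(Y_j(Z))\,w,$$
and both samplers then apply the same teacher steps. Every teacher step is bi-Lipschitz, including the last, which is $D(\cdot,\tau_{2K-1})$. Therefore $W_2(p_\theta,p_\phi)\ge c\,W_2(\operatorname{Law}U',\operatorname{Law}U)$.

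Consider the $1$-Lipschitz function $\psi(x)=(1-|x-Y_{j'}(z)+w/2|)_+$. The gradient of $\psi^2$ at $Y_{j'}(z)$ is $-w$. Whenever $U'\ne U$, both points are within $Ch$ of $Y_{j'}(z)$, by (7). For small $h$, it follows that
$$\mathbb E\psi^2(U')-\mathbb E\psi^2(U)\ge\tfrac\eta2\,\mathbb E\,b(Y_j(Z))\ge ch^\beta\,\mathbb P(|Z-z|\le ch)=e^{-(1+o(1))N}.$$
Each expectation on the left is at most $\mathbb P(|Z-z|\le C)=e^{-(1+o(1))N}$, because $Y_{j'}$ is bi-Lipschitz. Minkowski's inequality, applied to an arbitrary coupling, now gives
$$W_2(\operatorname{Law}U',\operatorname{Law}U)\ge\|\psi(U')\|_2-\|\psi(U)\|_2=\frac{\mathbb E\psi^2(U')-\mathbb E\psi^2(U)}{\|\psi(U')\|_2+\|\psi(U)\|_2}\ge e^{-(1+o(1))N/2}.$$
This proves (13). ∎

**Proof of Proposition 3.** *Part 1.* Let $v_\phi(x,t)=L\log(1+e^x)$. An Euler step of size at least $1/L$ takes only negative values, so $J_\tau<0$ for $\tau\le1-2/L$. Choose a uniform schedule with $\eta:=1/(2K)<\min\{1/L,\,1-2/L\}$. Its Euler half-steps are bijections of $\mathbb R$, so $Y_{2K-1}(Z)$ has full support.

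Take $u_\theta=S[v_\phi+\chi(x-2)\chi_h(t-\eta)]$. Here $h$ is fixed so small that the time support lies below $\min\{1/2,\,1-2/L\}$ and contains no grid time other than $\tau_{2K-1}=\eta$. Then $g=0$. Jumps from noise use the velocity only at times at least $1/2$, so $F_\tau=J_\tau$. These jumps are negative on the time support of $e$, whereas $e$ vanishes for $x<1$. Hence $\mathcal L=0$. The output means, however, differ by $\eta\,\mathbb E\chi(Y_{2K-1}(Z)-2)>0$.

*Part 2.* Remove the factor $h^\beta$ from (12). Then $\mathcal L\le Ch^{1+\alpha}\to0$, while $W_2=t_{K-1}$.

*Part 3.* Since $35/68<0.55$, we can fix $h<1/8$ such that $|J_\tau(z)|\le0.55|z|$ whenever $|\tau-1/4|\le h$. Take
$$u_\theta=S\Big[v_\phi+\chi\big(50(|x|/\sqrt d-0.6)\big)\,\chi_h(t-\tfrac14)\,w\Big].$$
The derivatives of the perturbation are bounded in operator norm uniformly in $d$, so $M$ can be chosen independently of $d$. As in Part 1, $g=0$ and $F_\tau=J_\tau$. Gaussian concentration gives
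$$\mathcal L\le\lambda\,\mathbb P\big(0.55|Z|\ge0.58\sqrt d\big)\le\lambda e^{-cd}.$$
Since $Y_3(Z)=0.6Z$, the output means differ by $\frac14\mathbb E\chi\big(30(|Z|/\sqrt d-1)\big)$, which tends to $1/4$ as $d\to\infty$. ∎
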